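\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\SetKwComment{Comment}{/* }{ */}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1} }

\begin{document}

\title{\Large\bf Optimal Distributed Tracking of Frequency Moments\\ by Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Xiong, Zhu and Wei (STOC 2025) proved that, for every $p\ge 2$, the frequency moment $F_p$ of $k$ distributed streams can be tracked within a factor $1\pm\eps$ using $\tilde O(k^{p-1}/\eps^2)$ bits of communication. This is optimal up to logarithmic factors. We give a self-contained proof of their theorem in about two pages, with the explicit worst-case bound $O(k^{p-1}\eps^{-2}\log^3 n)$.

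The algorithm rounds the $p$th power of every frequency at random to a multiple of a common step, and the coordinator maintains all the rounded values exactly. There is no heavy hitter subroutine, no recursive sketching and no call to a static protocol. The analysis consists of one integral and the inequalities of Markov, Chebyshev and Chernoff. With a smaller step, the same algorithm tracks $\ell_p$ heavy hitters using $\tilde O(k^{p-1}/\eps^p)$ bits.
\end{abstract}

\section{Introduction}

When data arrives at many machines, the expensive part of keeping a global statistic up to date is usually the communication. The \emph{distributed tracking model} of Cormode, Muthukrishnan and Yi~\cite{CMY} isolates this cost. Each of $k$ sites sees a stream of elements of $[n]$ and can exchange messages with a coordinator, who must always know the approximate value of some function of the combined stream. In the static version, the \emph{coordinator model}, the sites hold their data from the start and one answer is required. We study the frequency moment $F_p=\sum_j v_j^p$ for $p\ge2$, where $v_j$ counts the copies of $j$ at all sites together.

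The problem goes back to~\cite{CMY}. Woodruff and Zhang~\cite{WZ} showed that $\tilde O(k^{p-1}/\eps^{\Theta(p)})$ bits suffice for relative error $\eps$,\footnote{Throughout, $p$ is a real constant and $\tilde O$ hides factors polylogarithmic in $n$.} and that $\Omega(k^{p-1}/\eps^2)$ bits are needed. Esfandiari et al.~\cite{EKMWZ} met this lower bound, up to logarithmic factors, in the coordinator model. Huang, Xiong, Zhu and Wei~\cite{HXZW} then met it in the tracking model. Their proof first tracks $\ell_2$ heavy hitters, dividing time into rounds, phases and intervals, and extends this to $\ell_p$. It then maintains a ``weak cover'' of the heavy elements at each level of the recursive sketch of Braverman and Ostrovsky~\cite{BO}. Each cover is rebuilt by a static protocol whenever one of three stopping conditions is met.

Two other approaches are known, both designed for problems that we do not address. Concurrently with~\cite{HXZW}, Lin et al.~\cite{LSWXZ} obtained the same bound even for adaptively chosen streams, using a perfect $L_p$ sampler and difference estimators. More recently, Woodruff, Xie and Zhou~\cite{WXZ} settled the range $1<p<2$. They approximate the maximum of an exponentially scaled vector, control the variance with geometric means, and reduce the bias by telescoping over several levels of accuracy.

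\subsection{Our Results}

\paragraph{Distributed tracking model.}
We reprove the main theorem of Huang et al.~\cite[Theorem 9]{HXZW} in the same model and for all real $p\ge2$. At any given time our algorithm outputs a $(1\pm\eps)$-approximation of $F_p$ with probability at least $0.9$, and it never sends more than $O(k^{p-1}\eps^{-2}\log^3n)$ bits in total (Theorem~\ref{thm:main}). The proof uses three short lemmas, all proved here. The optimal bound for tracking $\ell_p$ heavy hitters, which is the starting point of~\cite{HXZW}, follows as a by-product (Theorem~\ref{thm:hh}). Table~\ref{tab:summary} compares the approaches.

\paragraph{Coordinator model.}
Huang et al.\ also give one-round and two-round static protocols, and they state their heavy hitter theorems with a sharper error term than the problem requires. The appendix gives brief proofs of these upper bounds as well. The main proof does not use the appendix.

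\begin{table}[h]
\centering\small
\caption{Near-optimal algorithms for tracking $F_p$.}
\label{tab:summary}
\begin{tabular}{|l|c|c|p{6.4cm}|}
\hline
 & \textbf{Range} & \textbf{Bits} & \textbf{Components}\\ \hline
\cite{HXZW} & $p\ge2$ & $\tilde O(k^{p-1}/\eps^2)$ & randomized rounding, countdown, heavy hitter tracking, static $F_p$ protocol, weak covers, recursive sketching\\ \hline
\cite{LSWXZ} (robust) & $p\ge2$ & $\tilde O(k^{p-1}/\eps^2)$ & perfect $L_p$ sampling, geometric-mean and Taylor estimators, difference estimators\\ \hline
\cite{WXZ} & $1<p<2$ & $\tilde O(k+k^{p-1}/\eps^2)$ & exponential scaling, approximate-max oracle, geometric means, multilevel bias reduction\\ \hline
Theorem~\ref{thm:main} & $p\ge2$ & $O(k^{p-1}\eps^{-2}\log^3n)$ & randomized rounding, countdown, sampling of arrivals\\ \hline
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Rounding every element.}
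Fix a step $\Delta\approx\eps^2F_p$. Give each element $j$ a public uniform number $u_j\in(0,1)$ and place \emph{marks} at $u_j\Delta,(1+u_j)\Delta,(2+u_j)\Delta,\dots$. Let $N_j$ be the number of marks that $v_j^p$ has reached. Then $\Delta\sum_jN_j$ has mean $F_p$ and variance at most $\Delta F_p$. Only about $F_p/\Delta\approx1/\eps^2$ marks are reached over the whole universe, and a classical countdown protocol finds the exact moment at which a given mark is reached with $\tilde O(k)$ messages. The one obstacle is that we cannot afford to start a countdown for each of the $n$ elements.

\paragraph{Letting elements sleep.}
Element $j$ contributes nothing until $v_j$ reaches $\theta_j=(u_j\Delta)^{1/p}$, and every site knows $\theta_j$. It is therefore enough to start its first countdown at any moment when $v_j$ is between $\theta_j/8$ and $\theta_j$. Crude sampling finds such a moment. Each site ignores its first $\theta_j/(2k)$ copies of $j$ and reports each later copy with probability about $(\log n)/\theta_j$. Reports occur only if $\theta_j<2kv_j$, which has probability at most $(2kv_j)^p/\Delta$. When this is a rare event, $\theta_j$ is typically of order $kv_j$ on it, so only $\tilde O(1/k)$ reports are expected. The product, $\tilde O(k^{p-1}v_j^p/\Delta)$, sums to the desired bound. Since $F_p$ is unknown, we try $O(\log n)$ steps in parallel and drop each one when it exceeds a fixed budget.

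\paragraph{Origin of the ideas.}
The ingredients are known. The countdown is from~\cite{CMY}. Tracking $v_j^p$ by a random threshold and a countdown is from Huang et al.~\cite[Section 4.2]{HXZW}, who build on~\cite{CMY,XZH} and apply it to elements already identified as heavy. Sampling the arrivals that exceed a local threshold is the message rule of Woodruff and Zhang~\cite{WZ}. Selecting $j$ when $v_j^p/u_j$ is large is the idea of priority sampling~\cite{DLT} and precision sampling~\cite{AKO}. In the static setting, Esfandiari et al.~\cite{EKMWZ} screen randomly scaled elements roughly and then count the survivors exactly.

Our contribution is to let the same number $u_j$ determine both the rounding and the sampling rule. Rounding can then be applied to all elements, heavy or light. Sampling decides only when a countdown starts, so its noise does not enter the estimate.

\section{Preliminaries}

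\paragraph{Notation.}
There are $k$ sites, the universe is $[n]$ with $n\ge2$, and the combined stream has length at most a known bound $m=\poly(n)$. In each time step one element arrives at one site, and messages may then be exchanged before the next step. Let $v_{ij}(t)$ be the number of copies of $j$ that site $i$ has received by time $t$. Put $v_j(t)=\sum_iv_{ij}(t)$, $F_p(t)=\sum_jv_j(t)^p$ and $\ell_p(t)=F_p(t)^{1/p}$. We drop $t$ when it is clear. A \emph{message} has $O(\log n)$ bits, and a broadcast counts as $k$ messages.

\paragraph{Problem definition.}
Let $p\ge2$ and $0<\eps<1$. As in~\cite{HXZW}, the stream is fixed in advance and public randomness is available. An $F_p$ tracking algorithm must, for each fixed $t$, output a value in $(1\pm\eps)F_p(t)$ with probability at least $2/3$. An $\ell_p$ heavy hitter ($\ell_p$-HH) algorithm must, for each fixed $t$ and $j$, estimate $v_j(t)$ within $\eps\ell_p(t)$ with probability at least $2/3$. The cost is the number of bits sent over the whole stream.

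\paragraph{Chernoff bounds.}
A binomial variable $X$ satisfies $\Pr[X\ge2\mu]\le e^{-\mu/3}$ if $\E X\le\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$ if $\E X\ge\mu$.

\paragraph{Countdown.}
We use one subroutine, and we include its proof.

\begin{lemma}[\cite{CMY}]\label{lem:countdown}
Suppose the coordinator picks an element $j$ and a target $T$ above the current value of $v_j$. It can deterministically detect the first time step with $v_j\ge T$ using $O(k\log n)$ messages, of which $O(k)$ are sent in any one step.
\end{lemma}

\begin{proof}
Round $T$ up to an integer. If $T>m$ there is nothing to do. Otherwise proceed in stages. The coordinator collects the $k$ local counts and computes the gap $g=T-v_j$. If $g\le0$, it stops. If not, it broadcasts $b=\lceil g/(2k)\rceil$, and each site signals after every $b$ new copies of $j$. The stage ends as soon as there are at least $g/(2b)$ signals, which takes at most $k$ signals.

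While the stage lasts, fewer than $g/2+k(b-1)<g$ new copies have arrived, so the target is never reached unnoticed. When it ends, at least $g/2$ have arrived. Hence there are $O(\log m)$ stages, each with $O(k)$ messages.
\end{proof}

\section{Distributed Randomized Rounding}

\subsection{The Estimator}

Fix a step $\Delta>0$, and let $u_1,\dots,u_n$ be independent and uniform in $(0,1)$. For a non-negative real vector $v$, define
\[
N_j=\#\{r\in\{0,1,2,\dots\}:\ (r+u_j)\Delta\le v_j^p\},\qquad Z_\Delta(v)=\Delta\sum_{j=1}^nN_j .
\]

\begin{lemma}\label{lem:round}
For every $j$, we have $\E N_j=v_j^p/\Delta$ and $|\Delta N_j-v_j^p|\le\Delta$. Moreover, $\E Z_\Delta(v)=F_p$ and $\var[Z_\Delta(v)]\le\Delta F_p$.
\end{lemma}

\begin{proof}
Write $v_j^p/\Delta=a+f$ with $a$ an integer and $0\le f<1$. Then $N_j=a+\one(u_j\le f)$. This gives the first two claims, and also $\var[N_j]\le f\le v_j^p/\Delta$. Now sum over $j$, using independence.
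\end{proof}

\subsection{Rounding in Distributed Tracking Model}

Algorithm~\ref{alg:round} maintains all the numbers $N_j$ at the coordinator. We will run it for $H=1+\lfloor p\log_2m\rfloor$ values of $\Delta$, so we set $L=24\ln(200nH)=O(\log n)$.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Rounding with step $\Delta$ (run for every $j\in[n]$)}
\label{alg:round}
Draw $u_j$ from public randomness. Put $\theta_j=(u_j\Delta)^{1/p}$ and $q_j=\min\{1,L/\theta_j\}$.\;
\Comment{Site $i$}
Whenever a copy of $j$ arrives and the new count satisfies $v_{ij}>\theta_j/(2k)$, send a \emph{ping} for $j$, independently with probability $q_j$.\;
\Comment{Coordinator}
Set $\hat N_j\leftarrow0$ and wait for at least $q_j\theta_j/4$ pings for $j$. Element $j$ is \emph{asleep} until then and \emph{awake} from then on.\;
\While{true}{
Collect $v_{1j},\dots,v_{kj}$, compute $N_j$, and set $\hat N_j\leftarrow N_j$.\;
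Run a countdown for $j$ with target $((\hat N_j+u_j)\Delta)^{1/p}$, and wait until the target is reached.\;
}
\end{algorithm}

\begin{lemma}\label{lem:track}
Let $M(t)$ be the number of messages that Algorithm~\ref{alg:round} sends by time $t$. There is an event $G$, of probability at least $1-1/(100H)$, on which $\hat N_j(t)=N_j(t)$ for all $j$ and $t$. Moreover, for a constant $C$ and every $t$,
\[
\E[M(t)\,\one_G]\le Ck^{p-1}\log n\cdot\frac{F_p(t)}{\Delta}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the event that every $j$ is asleep at all times with $v_j(t)\le\theta_j/8$ and awake at all times with $v_j(t)\ge\theta_j$.

\paragraph{Error analysis.}
On $G$, a sleeping element has $v_j<\theta_j$, so $N_j=0=\hat N_j$. For an element that is awake, the countdown ends exactly when $N_j$ changes, so again $\hat N_j=N_j$.

To bound $\Pr[G]$, fix $j$ and condition on $u_j$. The sites together ignore at most $\theta_j/2$ copies of $j$. So the number of pings for $j$ by time $t$ is binomial, with success probability $q_j$ and a number of trials between $v_j(t)-\theta_j/2$ and $v_j(t)$. If $q_j=1$, then $j$ certainly behaves as $G$ requires. Otherwise $q_j\theta_j=L$, and $j$ wakes at $L/4$ pings. By monotonicity, only two times need checking. At the last time with $v_j\le\theta_j/8$, the mean number of pings is at most $L/8$. At the first time with $v_j\ge\theta_j$, if there is one, the mean is at least $L/2$. By the Chernoff bounds and a union bound over $j$, the event $G$ fails with probability at most $n(e^{-L/24}+e^{-L/16})\le1/(100H)$.

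\paragraph{Communication cost.}
Fix $j$ and $t$, and write $v_j=v_j(t)$. The density of $\theta_j$ at $x>0$ is at most $px^{p-1}/\Delta$. No ping for $j$ has been sent unless $\theta_j<2kv_j$, and given $\theta_j$ the mean number of pings is at most $Lv_j/\theta_j$. So the expected number of pings is at most
\[
\int_0^{2kv_j}\frac{Lv_j}{x}\cdot\frac{px^{p-1}}{\Delta}\,dx=\frac{p}{p-1}\,L\,(2k)^{p-1}\,\frac{v_j^p}{\Delta}.
\]
On $G$, the loop for $j$ has been entered only if $\theta_j<8v_j$, and each further iteration follows an increase of $N_j$. So on $G$ the number of iterations begun is at most $\one(\theta_j<8v_j)+N_j$, a variable whose mean is at most $(8^p+1)v_j^p/\Delta$. Each iteration costs $O(k\log n)$ messages by Lemma~\ref{lem:countdown}. Since $k\le k^{p-1}$, summing over $j$ proves the bound.
\end{proof}

\section{Distributed Frequency Moments and Heavy Hitters Estimation}

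\subsection{$F_p$ in Distributed Tracking Model}

It remains to choose the step. Smaller steps are more accurate and more expensive, so we use the smallest one that is still within budget.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$F_p$ tracking}
\label{alg:fp}
For $h=0,\dots,H-1$ in parallel, run an instance of Algorithm~\ref{alg:round} with step $\Delta_h=\eps^22^h/100$.\;
At the end of each time step, halt every running instance that has sent more than $B=4000\,Ck^{p-1}\eps^{-2}\log n$ messages, and tell the sites.\;
Output $\Delta_h\sum_j\hat N_j$ from the running instance with the smallest $h$, or $0$ if there is none.\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $p\ge2$. For every fixed time $t$, with probability at least $0.9$, the output of Algorithm~\ref{alg:fp} lies in $(1\pm\eps)F_p(t)$. The total communication is always $O\!\left(\frac{k^{p-1}}{\eps^2}\log^3n\right)$ bits.
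\end{theorem}

\begin{proof}
An instance sends $O(k)$ messages per time step, and hence at most $B+O(k)$ in all. A message consists of its type, the indices $h$ and $j$, and at most one integer in $[0,m]$. There are $H=O(\log n)$ instances, so the communication bound follows.

Fix $t\ge1$ and let $F=F_p(t)\in[1,m^p]$. Put $h^*=\lfloor\log_2F\rfloor<H$, so that $\eps^2F/200<\Delta_{h^*}\le\eps^2F/100$. Consider three bad events, each defined as if no instance were ever halted.
\begin{enumerate}
\item The event $G$ of Lemma~\ref{lem:track} fails for some instance. This has probability at most $1/100$.
\item Instance $h^*$ satisfies $G$ but sends more than $B$ messages by time $t$. For this instance Lemma~\ref{lem:track} gives $\E[M(t)\one_G]\le B/20$, so by Markov's inequality the probability is at most $1/20$.
\item For some $h\le h^*$ we have $|Z_{\Delta_h}(v(t))-F|>\eps F$. By Lemma~\ref{lem:round} and Chebyshev's inequality, the probability is at most
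\begin{equation}\label{eq:cheb}
\sum_{h\le h^*}\frac{\Delta_hF}{\eps^2F^2}\le\frac{2\Delta_{h^*}}{\eps^2F}\le\frac1{50}.
\end{equation}
\end{enumerate}
With probability at least $0.9$, none of these occurs. Then instance $h^*$ is still running, so the output comes from some $h\le h^*$. It equals $Z_{\Delta_h}(v(t))$, which is within $\eps F$ of $F$.
\end{proof}

\begin{remark}
The median of $O(\log n)$ independent copies is correct at all times simultaneously with probability $1-1/\poly(n)$.
\end{remark}

\subsection{$\ell_p$-HH in Distributed Tracking Model}

The rounded values also approximate the individual frequencies.

\begin{theorem}\label{thm:hh}
With $O\!\left(\frac{k^{p-1}}{\eps^p}\log^3n\right)$ bits, the coordinator can maintain estimates $\hat v_j$ such that for every fixed $t$, with probability at least $0.9$, all $j\in[n]$ satisfy $|\hat v_j(t)-v_j(t)|\le\eps\ell_p(t)$.
\end{theorem}

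\begin{proof}
Run Algorithm~\ref{alg:fp} with $\eps^{p/2}$ in place of $\eps$, and let $\hat v_j=(\Delta_h\hat N_j)^{1/p}$ in the instance used for output. Outside the bad events above, $\hat N_j=N_j$ and $\Delta_h\le\eps^pF_p$. By Lemma~\ref{lem:round}, $|\hat v_j-v_j|^p\le|\hat v_j^p-v_j^p|\le\Delta_h\le\eps^pF_p$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011. arXiv:1011.1263.
\bibitem{BO} V.~Braverman and R.~Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. In \emph{APPROX-RANDOM}, 2013.
\bibitem{CMY} G.~Cormode, S.~Muthukrishnan, and K.~Yi. Algorithms for distributed functional monitoring. \emph{ACM Transactions on Algorithms}, 7(2), 2011. Preliminary version in \emph{SODA}, 2008.
\bibitem{DLT} N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 54(6), 2007.
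\bibitem{EKMWZ} H.~Esfandiari, P.~Kacham, V.~Mirrokni, D.~P. Woodruff, and P.~Zhong. Optimal communication for classic functions in the coordinator model and beyond. In \emph{STOC}, 2024. arXiv:2403.20307.
\bibitem{HXZW} Z.~Huang, Z.~Xiong, X.~Zhu, and Z.~Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. In \emph{STOC}, 2025. arXiv:2505.14250.
\bibitem{LSWXZ} H.~Lin, Z.~Song, D.~P. Woodruff, S.~Xie, and S.~Zhou. $L_p$ sampling in distributed data streams with applications to adversarial robustness. arXiv:2510.22816, 2025.
\bibitem{WXZ} D.~P. Woodruff, S.~Xie, and S.~Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
\bibitem{WZ} D.~P. Woodruff and Q.~Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012. arXiv:1112.5153.
\bibitem{XZH} Z.~Xiong, X.~Zhu, and Z.~Huang. Adversarially robust distributed count tracking via partial differential privacy. In \emph{NeurIPS}, 2023.
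\end{thebibliography}

\appendix
\section{Appendix: The Other Upper Bounds of Huang et al.}

Let $F_p'=\sum_{i,j}v_{ij}^p\le F_p$ and $\ell_p'=(F_p')^{1/p}$. The heavy hitter theorems of~\cite{HXZW} have error $\eps\ell_p'$. To obtain this error we follow their plan of discarding small local counts and sampling the rest. In the tracking model we sample each arrival separately, with a probability that grows with the local count, as is also done in~\cite{WXZ}.

\begin{theorem}\label{thm:sharp}
Any given $v_j$ can be estimated within $\eps\ell_p'$ with probability at least $2/3$, by a protocol that does not depend on $j$,
\begin{enumerate}
\item[(a)] in one round in the coordinator model, with $O(k^{p-1}\eps^{-p}\log n)$ expected bits;
\item[(b)] at any fixed time in the tracking model, with $O(k^{p-1}\eps^{-p}\log^3n)$ expected bits in total.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case the coordinator knows a deterministic number $R\le\eps\ell_p'/2$, and the estimate has bias at most $R$ and variance at most $R^2/3$. By Chebyshev's inequality, the error is then at most $2R$ with probability at least $2/3$.

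(a) Let $s=3k^{p-2}(4/\eps)^p$. Each non-empty site $i$ rounds $\sum_jv_{ij}^p$ up to a power of two $A_i$ and sends the exponent. It also sends each pair $(j,v_{ij})$ independently with probability $q_{ij}=\min\{1,sv_{ij}^p/A_i\}$. In expectation this is at most $k(s+1)$ messages in all. The coordinator sets $A=\sum_iA_i\le2F_p'$ and $R=\eps A^{1/p}/4$. It estimates $v_j$ by summing $v_{ij}/q_{ij}$ over the received pairs for $j$ with $v_{ij}>R/k$. The bias is at most $R$, and the variance is at most
\[
\sum_{i:\,v_{ij}>R/k}\frac{v_{ij}^{2-p}A_i}{s}\le\Big(\frac kR\Big)^{p-2}\frac As=\frac{R^2}3 .
\]

(b) Each site reports $\sum_jv_{ij}^p$, rounded down to a power of two, whenever this value changes. The coordinator rounds the sum of the latest reports down to a power of two $A$, and broadcasts $A$ whenever it changes. This costs $O(k\log n)$ messages and keeps $F_p'/4\le A\le F_p'$. Put $R=\eps A^{1/p}/2$ and $\lambda=3(1+\ln m)$.

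When a site receives its $a$th copy of $j$, the value $R$ is updated first. Then, if $a>R/k$, the site sends $(j,a)$ with probability $q=\min\{1,\lambda ka/R^2\}$, and on receipt the coordinator adds $1/q$ to $\hat v_j$. Since $R$ never decreases, the bias is at most the current $R$, and the variance is at most $k\sum_{a\le m}R^2/(\lambda ka)\le R^2/3$.

For the cost, $ka>R$ implies $q\le\lambda(ka)^{p-1}/R^p$. Over the arrivals handled with a given value of $A$, the numbers $a^{p-1}$ sum to at most $4A$, because $\sum_{a\le v_{ij}}a^{p-1}\le v_{ij}^p$. So each of the $O(\log n)$ values of $A$ accounts for $O(\lambda k^{p-1}/\eps^p)$ expected messages.
\end{proof}

Part (a) lets the coordinator evaluate the estimator of Lemma~\ref{lem:round} in few rounds.

\begin{theorem}
In the coordinator model, $F_p$ can be $(1\pm\eps)$-approximated with probability at least $0.9$ in two rounds with $\tilde O(k^{p-1}/\eps^2)$ expected bits, and in one round with $\tilde O(k^{p-1}/\eps^{p+2})$ expected bits.
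\end{theorem}

\begin{proof}
Assume $v\ne0$ and $\eps\le1/2$, and define $F$, $\Delta_h$ and $h^*$ as for Theorem~\ref{thm:main}. We use the same public $u_1,\dots,u_n$ for all steps $\Delta_h$, which does not affect the union bound~\eqref{eq:cheb}. Put $z_j=v_j/u_j^{1/p}$, so that $N_j=0$ whenever $z_j^p<\Delta$.

The parties give up if some $u_j<1/(100n)$, which has probability at most $0.01$. Let $W=100\ln(100n)$. Since $\E[u_j^{-1}\one(u_j\ge1/(100n))]=W/100$, Markov's inequality shows that with probability at least $0.98$ they continue and $\|z\|_p^p\le WF$. Define $\gamma$ by $(3\gamma)^pW=\eps^2/200$. On this event,
\begin{equation}\label{eq:gamma}
(3\gamma\|z\|_p)^p\le\eps^2F/200<\Delta_{h^*}.
\end{equation}
Apply Theorem~\ref{thm:sharp}(a), with an accuracy $\eta$ chosen below, to the local values $v_{ij}/u_j^{1/p}$. Its error analysis holds for non-negative reals, and such a value is transmitted by sending $v_{ij}$. Take medians of $O(\log n)$ copies. With probability at least $0.99$, we get $|\hat z_j-z_j|\le D$ for all $j$, where the coordinator knows $D=2R\le\eta\|z\|_p$. The cost is $\tilde O(k^{p-1}/\eta^p)$ bits.

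\paragraph{Two rounds.}
Take $\eta=\gamma$ and $K=\lceil\gamma^{-p}\rceil$. In the second round, collect the exact frequencies of the $K$ elements with the largest $\hat z_j$, using $O(kK)$ messages. If $K\ge n$, this determines $F$. Otherwise let $\tau$ be $D$ plus the $(K+1)$st largest estimate. Every uncollected element has $z_j\le\tau$. At least $K$ elements have $z_j\ge\tau-2D$, so $\tau\le K^{-1/p}\|z\|_p+2D\le3\gamma\|z\|_p$. Let $h$ be the least index with $\Delta_h>\tau^p$. Uncollected elements contribute nothing to $Z_{\Delta_h}(v)$, so the coordinator can output this value exactly. By~\eqref{eq:gamma} we have $h\le h^*$, so~\eqref{eq:cheb} applies. The total failure probability is at most $0.05$.

\paragraph{One round.}
Take $\eta=\eps\gamma$, and let $h$ be the least index with $D\le\eps\Delta_h^{1/p}$. Again $h\le h^*$ by~\eqref{eq:gamma}. Output $Z_{\Delta_h}(\hat v)$, where $\hat v_j=\hat z_ju_j^{1/p}$. Each condition $(r+u_j)\Delta_h\le v_j^p$ has the form $z_j\ge y$ for some $y\ge\Delta_h^{1/p}$, and $|\hat z_j-z_j|\le\eps y$. Therefore
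\[
Z_{\Delta_h}\big(v/(1+\eps)\big)\le Z_{\Delta_h}(\hat v)\le Z_{\Delta_h}\big(v/(1-\eps)\big).
\]
For each of the two values $c=1/(1\pm\eps)$, the calculation~\eqref{eq:cheb} shows that $|Z_{\Delta_h}(cv)-c^pF|\le c^{p/2}\eps F$ for all $h\le h^*$, except with probability $1/50$. So the output is $(1\pm O(\eps))F$ with probability at least $0.93$. Rescaling $\eps$ by a constant completes the proof.
\end{proof}

\end{document}
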